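\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\RR}{\mathbf R}
\newcommand{\Sg}{\boldsymbol\Sigma}
\newcommand{\e}{\mathbf e}
\newcommand{\s}{\mathbf s}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Counting complementarity eigenvalues]{Counting complementarity eigenvalues in localization intervals}
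\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
An isolated cluster of $m$ Gershgorin discs contains exactly $m$ eigenvalues. We ask what replaces this rule for the complementarity eigenvalues of a symmetric pair and the localization intervals of Sasaki, Demassey and Sessa. We answer the question for narrow clusters of one or two intervals, with a narrowness threshold independent of the dimension. Suppose that $\ell$ intervals lie to the left of the cluster and $u$ to its right. One interval contains at most $2^\ell$ complementarity eigenvalues. Two intervals contain at most $2^\ell\gamma_u$, where $\gamma_u=2^{u/2+1}+1$ for even $u$, $\gamma_u=3\cdot2^{(u-1)/2}+1$ for odd $u\ge3$, and $\gamma_1=5$. These bounds are attained for all $\ell$ and $u$. In particular, under small symmetric perturbations, a double smallest entry of a diagonal matrix of even order $n$ can split into $2^{n/2}+1$ complementarity eigenvalues, and no more.

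\noindent{\bf Keywords.} Complementarity problems; Gershgorin clusters; Pareto spectrum.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C33, 15A18, 15A42.\par}

\section{Introduction}

Consider two real symmetric matrices $\A$ and $\B$ of order $n$, with $\B$ positive definite. A real number $\lambda$ is a \emph{complementarity eigenvalue} of $(\A,\B)$ if some $\x\ne\mathbf 0$ satisfies
\begin{equation}\label{eq:EiCP}
\x\ge\mathbf 0,\qquad \w:=(\A-\lambda\B)\x\ge\mathbf 0,\qquad \x^\top\w=0 .
\end{equation}
This \emph{eigenvalue complementarity problem} goes back to Seeger \cite{Seeger} for $\B=\I$, where one speaks of Pareto eigenvalues, and to Queiroz, J\'udice and Humes \cite{QJH} for symmetric pairs.

The total number of complementarity eigenvalues can be exponential in $n$ \cite{SV}. For $\B=\I$ and $\A$ not necessarily symmetric, Adly \cite{Adly} recently showed that its maximum in order four is $23$, and that it is generically odd. Their position was studied by He, Liu and Shen \cite{HLS} for $\B=\I$, and by Sasaki, Demassey and Sessa \cite{SDS} for strictly diagonally dominant $\B$. The latter authors enclose the spectrum in a union $K_1$ of $n$ intervals, one for each row.

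These enclosures correspond to the first half of Gershgorin's theorem. The second half says that $m$ discs that are disjoint from the others contain exactly $m$ eigenvalues; see \cite{HJ}, and \cite{Nak} for matrix pairs. That statement is false for \eqref{eq:EiCP}. In Example~4.3 of \cite{SDS}, the intervals are $[\frac34,\frac65]$, $[\frac{11}{12},\frac75]$ and $[\frac73,\frac83]$. The first two together contain one complementarity eigenvalue, while the third contains four.

We therefore ask: \emph{how many complementarity eigenvalues can a cluster of intervals of $K_1$ contain?} We have not found this question in the literature. The only applicable bounds we know come from enumerating the supports of $\x$ \cite{Seeger}, and they are of order at least $2^n$ wherever the cluster lies.

We find the exact maximum for clusters of one or two intervals, when the intervals are short compared with the gap around the cluster and $\B$ is close to the identity (Definition~\ref{def:cluster}). Each interval to the left of the cluster doubles the maximum. The intervals to the right have no effect on a single interval. For a cluster of two intervals, however, $u$ intervals to the right give the following maximum when there are none to the left:
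\[
\begin{array}{c|ccccccccc}
u&0&1&2&3&4&5&6&7&8\\\hline
\gamma_u&3&5&5&7&9&13&17&25&33
\end{array}
\]
The growth rate $\sqrt2$ comes from symmetry, which the derivation of $K_1$ does not use. Without symmetry, the same cluster can contain $2^u$ complementarity eigenvalues.

Most of the work lies in the upper bound. The matching examples build on known devices. Solution paths of complementarity problems can have exponentially many pieces \cite{Murty,MY}, and iterating the tent map is a standard way to produce such oscillations \cite{Tel}. Our quadratic encoding of this map adapts the gadget with geometrically decreasing weights of Fearnley, Goldberg, Hollender and Savani \cite{FGHS}. A related jump between one and two occurs for copositivity, which is decidable in polynomial time for matrices with one negative eigenvalue and co-NP-complete with two \cite{StQP}.

After fixing notation, we treat one interval in Section~\ref{sec:one} and two intervals in Section~\ref{sec:two}. Section~\ref{sec:sharp} shows that the bounds are attained. Section~\ref{sec:comp} shows that they fail for long intervals and for nonsymmetric matrices. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss larger clusters and summarize the results.

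\section*{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\e$ is the all-ones vector. Index sets used as subscripts select subvectors and submatrices. For a square matrix $\A$, put
\[
r_i(\A)=\sum_{j\ne i}|a_{ij}|,\qquad a_i^+=a_{ii}+\sum_{j\ne i}(a_{ij})_+,\qquad a_i^-=a_{ii}-\sum_{j\ne i}(-a_{ij})_+ ,
\]
and likewise for $\B$.

\begin{theorem}[{One-row localization, \cite[Theorem 2.2]{SDS}}]\label{thm:SDS}
Let $\A,\B$ be symmetric, with $\B$ positive definite and strictly diagonally dominant. Every complementarity eigenvalue of $(\A,\B)$ lies in $K_1=\bigcup_{i\in[n]}\mathcal I_i$, where
\[
\mathcal I_i=\{a/b:\ a_i^-\le a\le a_i^+,\ b_i^-\le b\le b_i^+\}.
\]
\end{theorem}

A congruence by a positive diagonal matrix preserves the complementarity eigenvalues. Replacing $\A$ by $(\A-\lambda_*\B)/\Delta$ with $\Delta>0$ changes them by $\lambda\mapsto(\lambda-\lambda_*)/\Delta$. We may therefore give $\B$ a unit diagonal, center the cluster at $0$, and take the gap around it as the unit of length.

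\begin{definition}[Cluster]\label{def:cluster}
Let $\A,\B$ be symmetric with $b_{ii}=1$ for all $i$, and let $0<\eps<1$. A nonempty set $C\subset[n]$ is an \emph{$\eps$-cluster} of $(\A,\B)$ if
\begin{enumerate}[(i)]
\item for every $i$, $r_i(\B)\le\eps$ and $\mathcal I_i$ has length at most $\eps$;
\item $\mathcal I_i\subset[-\eps,\eps]$ for $i\in C$, and $\mathcal I_i\cap(-1,1)=\emptyset$ for $i\notin C$.
\end{enumerate}
We put $L=\{i:a_{ii}\le-1\}$, $U=\{i:a_{ii}\ge1\}$, $\ell=|L|$ and $u=|U|$. We denote by $N(C)$ the number of distinct complementarity eigenvalues in $\bigcup_{i\in C}\mathcal I_i$, or equivalently in $(-1,1)$.
\end{definition}

The intervals outside the cluster may overlap one another in any way.

The symbol $\|\cdot\|$ stands for any one of $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$, the same throughout a formula, and for the induced matrix norm. For a symmetric matrix, all three norms are bounded by the largest absolute row sum. The constants in $O(\cdot)$ are absolute; in particular, they do not depend on $n$. We always assume $\eps\le\eps_0$, where $\eps_0>0$ is an absolute constant that is decreased finitely many times in the proofs.

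\section{Clusters of one interval}\label{sec:one}

\begin{theorem}[One-interval count]\label{thm:one}
If $C$ is an $\eps$-cluster with $\eps\le\eps_0$ and $|C|=1$, then $N(C)\le2^\ell$.
\end{theorem}

The proof eliminates the coordinates outside $C$, as in a Lyapunov--Schmidt reduction. We carry this out for $|C|\le2$.

Since $b_i^-\le1\le b_i^+$, the interval $\mathcal I_i$ contains $[a_i^-,a_i^+]$. Hence $a_{ii}\in\mathcal I_i$ and $r_i(\A)\le\eps$. Let $\Sg$ be diagonal with entries $-1,0,1$ on $L,C,U$, respectively. For each $i\notin C$, multiply row and column $i$ of both matrices by $|a_{ii}|^{-1/2}\le1$. The resulting pair, still called $(\A,\B)$, satisfies
\begin{equation}\label{eq:normal}
\|\A-\Sg\|\le2\eps,\qquad\|\B\|\le2,\qquad\|\B_{CC}-\I\|\le\eps .
\end{equation}
For $|\lambda|\le3\eps$, write $\M=\A-\lambda\B=\Sg+\RR$, so that $\|\RR\|\le8\eps$. Given $T\subset L$, consider the following conditions on $\x$ and $\w=\M\x$:
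\begin{equation}\label{eq:relax}
\x_{L\setminus T}=\mathbf 0,\qquad\w_T=\mathbf 0,\qquad\x_U\ge\mathbf 0,\quad\w_U\ge\mathbf 0,\quad\x_U^\top\w_U=0 .
\end{equation}

\begin{lemma}\label{lem:red}
Let $(\A,\B)$ be a symmetric pair satisfying \eqref{eq:normal}, with $|C|\le2$.
\begin{enumerate}[(a)]
\item For $T\subset L$, $\z\in\R^C$ and $|\lambda|\le3\eps$, exactly one $\x$ with $\x_C=\z$ satisfies \eqref{eq:relax}. Moreover, $\|\x_{L\cup U}\|=O(\eps\|\z\|)$.
\item If $\z\ge\mathbf 0$ and $\e^\top\z=1$, then $\Phi_T(\z,\lambda):=\x^\top\w$ is strictly decreasing in $\lambda$ and has a unique zero $\lambda_T(\z)$. This zero and the corresponding $\x$ are Lipschitz functions of $\z$.
\item Every complementarity eigenvalue in $[-\eps,\eps]$ equals $\lambda_T(\z)$ for some $T$ and $\z$ for which $\w_C\ge\mathbf 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions on $T$ and $U$ are equivalent to
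\[
x_j=(\RR\x)_j\quad(j\in T),\qquad x_j=\bigl(-(\RR\x)_j\bigr)_+\quad(j\in U).
\]
This is a fixed point equation for $\x_{T\cup U}$ with contraction factor $8\eps$, which gives (a). It also shows that $\x$ is $O(1)$-Lipschitz in $(\z,\lambda)$ when $\z$ ranges over the simplex.

By \eqref{eq:relax},
\[
\Phi_T=\z^\top\w_C=\z^\top(\A_{CC}-\lambda\B_{CC})\z+\z^\top\RR_{C,L\cup U}\,\x_{L\cup U}.
\]
The last term is $O(\eps^2)$ and is $O(\eps)$-Lipschitz in $\lambda$. Since $\|\z\|_2^2\ge\frac12$, the function $\Phi_T$ decreases in $\lambda$ at rate at least $\frac13$. By \eqref{eq:normal}, it has opposite signs at $\lambda=\pm3\eps$. This proves (b).

A solution of \eqref{eq:EiCP} satisfies \eqref{eq:relax} with $T=\{j\in L:x_j>0\}$. By (a), $\x_C\ne\mathbf 0$. Scaling $\x$ so that $\e^\top\x_C=1$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Here the only possible $\z$ is $1$, and there are $2^\ell$ choices of $T$.
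\end{proof}

\section{Clusters of two intervals}\label{sec:two}

\begin{definition}
Let $G_0=2$, $G_1=3$ and $G_{k+2}=2G_k$. Put $\gamma_1=5$, and $\gamma_u=G_u+1$ for $u\ne1$.
\end{definition}

The sequence $G_k$ is strictly increasing, its only odd term is $G_1$, and $2\cdot2^{k/2}\le G_k\le3\cdot2^{k/2}$.

\begin{theorem}[Two-interval count]\label{thm:two}
If $C$ is an $\eps$-cluster with $\eps\le\eps_0$ and $|C|=2$, then $N(C)\le2^\ell\gamma_u$.
\end{theorem}

For each $T$, the eigenvalues will be critical or endpoint values of a function of one variable. Its second derivative jumps whenever an index of $U$ enters or leaves the support. Many critical points can occur only where the second derivative is nearly zero, and this cannot happen on both sides of a dominant jump. Doubling the number of critical points therefore uses up two indices. The following lemmas make this precise.

Let $C=\{1,2\}$ and fix $T\subset L$. For $t\in[0,1]$, let $\lambda(t),\x(t),\w(t)$ be given by Lemma~\ref{lem:red}(b) with $\z=(1-t,t)$. Put
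\[
g=w_2-w_1,\qquad \tau_j=x_j-w_j\quad(j\in U),
\]
so that $x_j=(\tau_j)_+$ and $w_j=(-\tau_j)_+$ for $j\in U$. From $\z^\top\w_C=0$ we get $\w_C=g\cdot(-t,1-t)$. Thus $\w_C\ge\mathbf 0$ holds exactly when
\begin{equation}\label{eq:adm}
g(t)=0,\qquad\text{or}\quad t=0,\ g(0)>0,\qquad\text{or}\quad t=1,\ g(1)<0 .
\end{equation}

All these functions are Lipschitz and semialgebraic. Outside a finite set, they are therefore $C^1$ and the signs of the $\tau_j$ are locally constant. Formulas involving derivatives are understood outside this set. Differentiating $\x^\top\M\x=0$ and using $x_j'w_j=0$ for $j\notin C$ gives
\begin{equation}\label{eq:lam}
\lambda'=\frac{2g}{\x^\top\B\x},\qquad\text{where}\quad\x^\top\B\x=\|\z\|_2^2+O(\eps)\ge\tfrac13 .
\end{equation}
In particular, $\lambda$ is $C^1$ on all of $[0,1]$.

\begin{definition}
Let $T\subset F\subset T\cup U$ and $|\lambda|\le3\eps$. Let $\vv^F(\lambda)$ be the vector supported in $C\cup F$ with $\vv^F_C=(-1,1)$ and $(\M\vv^F)_F=\mathbf 0$. Put
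\[
h^F(\lambda)=(\vv^F)^\top\M\vv^F,\qquad\s^F(\lambda)=-(\M\vv^F)_U .
\]
\end{definition}

Since $\M_{FF}^{-1}=\Sg_{FF}+O(\eps)$, these quantities are well defined and $O(1)$-Lipschitz in $\lambda$, and
\begin{equation}\label{eq:small}
|h^F|+\|\s^F\|_1=O(\eps).
\end{equation}

\begin{lemma}\label{lem:schur}
If $H\subset U\setminus F$ and $S=F\cup H$, then, at any fixed $\lambda$,
\begin{gather}
h^S=h^F-(1+O(\eps))\|\s^F_H\|_2^2,\label{eq:jump}\\
\|\vv^S_H-\s^F_H\|+\|(\s^S-\s^F)_{U\setminus S}\|=O(\eps\|\s^F_H\|).\label{eq:slopes}
\end{gather}
\end{lemma}

\begin{proof}
The vector $\mathbf d=\vv^S-\vv^F$ is supported in $S$ and solves $\M_{SS}\mathbf d_S=(\mathbf 0_F,\s_H^F)$. Hence $\mathbf d_S=(\mathbf 0_F,\s_H^F)+O(\eps\|\s_H^F\|)$. Now \eqref{eq:slopes} follows because $\vv^S_H=\mathbf d_H$, and $\s^S-\s^F=-\RR\mathbf d$ on $U\setminus S$. Since $\mathbf d^\top\M\vv^S=0$ and $\M$ is symmetric, $h^S=(\vv^S)^\top\M\vv^F=h^F-\mathbf d_H^\top\s_H^F$. This gives \eqref{eq:jump}.
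\end{proof}

\begin{definition}[Cell]
A \emph{cell} is a triple $(X,F,J)$, where $X\subset[0,1]$ is a closed interval, possibly a point, $T\subset F\subset T\cup U$ and $J\subset U\setminus F$. We require that, throughout $X$,
\[
\tau_j\ge0\quad(j\in F\cap U),\qquad\tau_j\le0\quad(j\in U\setminus(F\cup J)).
\]
\end{definition}

Thus $J$ holds the indices whose signs have not been fixed. For example, $([0,1],T,U)$ is a cell.

\begin{lemma}\label{lem:local}
Let $(X,F,J)$ be a cell and let $t_0\in X$ be a zero of $g$. Put
\begin{equation}\label{eq:data}
\lambda_0=\lambda(t_0),\qquad h=h^F(\lambda_0),\qquad\s=\s^F_J(\lambda_0),\qquad\mu=|h|+\|\s\|_2^2 .
\end{equation}
Then, on $X$,
\begin{enumerate}[(a)]
\item $|g|+|\lambda-\lambda_0|=O(\mu|t-t_0|)$;
\item $g'=h+O(\|\s\|_2^2+\mu|t-t_0|)$;
\item $\|\tau_J'-\s\|=O(\eps\|\s\|+\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a nonexceptional interior point of $X$, put $H=\{j\in J:\tau_j>0\}$ and $S=F\cup H$. Near this point, $\x$ is supported in $C\cup S$ and $\w_S=\mathbf 0$. Since $\w'=\M\x'-\lambda'\B\x$, it follows from \eqref{eq:lam} that
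\[
\x'=\vv^S(\lambda)+O(|g|),\qquad\w'=\M\vv^S(\lambda)+O(|g|).
\]
Let $E=|g|+|\lambda-\lambda_0|$. Up to errors of norm $O(E)$, the derivatives $g'$, $\tau_H'$ and $\tau'_{J\setminus H}$ are therefore $h^S(\lambda_0)$, $\vv^S_H(\lambda_0)$ and $\s^S_{J\setminus H}(\lambda_0)$. Lemma~\ref{lem:schur} gives
\[
g'=h+O(\|\s\|_2^2+E),\qquad\|\tau'_J-\s\|=O(\eps\|\s\|+E).
\]
Together with \eqref{eq:lam}, this shows that $|E'|=O(\mu+E)$ almost everywhere. As $E(t_0)=0$, Gronwall's inequality yields (a). Substituting (a) in the last display yields (b) and (c).
\end{proof}

Call a closed interval $X$ \emph{simple} in either of the following cases:
\begin{itemize}
\item $g$ vanishes identically on $X$;
\item $g$ has at most one zero in each of $X\cap[0,\frac12]$ and $X\cap[\frac12,1]$, and it changes sign at every zero interior to $X$.
\end{itemize}

\begin{lemma}\label{lem:stiff}
There is an absolute constant $\kappa\ge1$ with the following property. If $(X,F,J)$ is a cell and the data \eqref{eq:data} satisfy $|h|>\kappa\|\s\|_2^2$ at every zero $t_0\in X$ of $g$, then $X$ is simple.
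\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\kappa$. For large $\kappa$, Lemma~\ref{lem:local}(b) shows that, near a zero $t_0$ and within $X$, the sign of $g(t)$ is that of $h\cdot(t-t_0)$. So the zeros are isolated, and interior zeros are sign changes.

Suppose that two consecutive zeros $t_0<t_1$ lie in the same half of $[0,1]$. Use the data \eqref{eq:data} at $t_0$, and put $\lambda_1=\lambda(t_1)$. The numbers $h$ and $h^F(\lambda_1)$ have opposite signs, so $|h|=O(|\lambda_1-\lambda_0|)$. By symmetry of $\A$ and $\B$,
\[
(\lambda_1-\lambda_0)\,\x(t_0)^\top\B\x(t_1)=\x(t_1)^\top\w(t_0)-\x(t_0)^\top\w(t_1).
\]
On the left, $\x(t_0)^\top\B\x(t_1)=\frac12+2(t_0-\frac12)(t_1-\frac12)+O(\eps)\ge\frac13$. On the right, an index contributes only if it belongs to $J$ and $\tau_j(t_0)\tau_j(t_1)<0$. Its contribution then has modulus $|\tau_j(t_0)\tau_j(t_1)|\le|\tau_j(t_1)-\tau_j(t_0)|^2$. By Lemma~\ref{lem:local}(c) and \eqref{eq:small},
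\[
|h|=O\bigl(\|\tau_J(t_1)-\tau_J(t_0)\|_2^2\bigr)=O(\|\s\|_2^2+h^2)=O\bigl((\kappa^{-1}+\eps)|h|\bigr).
\]
As $h\neq0$, this is impossible for $\kappa$ large and $\eps_0$ small.
\end{proof}

Fix this $\kappa$. Call a cell \emph{flat} if $|h|\le\kappa\|\s\|_2^2$ at some zero $t_0\in X$ of $g$. For each flat cell choose one such zero, and call the corresponding $\s$ its \emph{slope vector}. By Lemma~\ref{lem:local}(a), on a flat cell
\begin{equation}\label{eq:flat}
|g|+|\lambda-\lambda_0|+|h^F(\lambda)|=O(\|\s\|_2^2).
\end{equation}
Also, by \eqref{eq:small},
\begin{equation}\label{eq:holder}
\|\s\|_2^2\le\|\s\|_1\|\s\|_\infty=O(\eps\|\s\|_\infty).
\end{equation}
We denote by $\sigma_1\ge\sigma_2\ge\cdots$ the moduli of the entries of $\s$, followed by zeros.

\begin{lemma}\label{lem:split}
There is an absolute constant $c\in(0,1]$ such that the following holds for every $\eta\in(0,1)$, if $\eps$ is small enough in terms of $\eta$. Let $(X,F,J)$ be flat with $\s\ne\mathbf 0$, and suppose that $\sigma_\nu\ge\eta^5\sigma_1$. Obtain $J'$ from $J$ by removing the indices of $\sigma_1,\dots,\sigma_\nu$. Then $X$ can be cut into at most $\nu+1$ consecutive cells $(X_a,F_a,J')$, called its \emph{children}, such that:
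\begin{enumerate}[(a)]
\item the slope vector $\s'$ of any flat child satisfies $\|\s'-\s_{J'}\|=O(\eps\|\s\|)$;
\item if $\nu\le5$ and two consecutive children are flat, then $\|\s_{J'}\|_2\ge c\,\sigma_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:local}(c) and \eqref{eq:holder} give $\|\tau_J'-\s\|_\infty=O(\eps\sigma_1)$. Hence the $\nu$ functions $\tau_j$ with $j\in J\setminus J'$ are strictly monotone on $X$. Cut $X$ where they change sign, and define $F_a\supset F$ according to their signs on each piece. If several change sign at the same point, insert one-point cells and switch the indices one at a time. This gives at most $\nu+1$ cells, and consecutive sets $F_a$ differ by exactly one index.

By \eqref{eq:slopes}, \eqref{eq:flat} and \eqref{eq:holder}, for all $t\in X$,
\begin{equation}\label{eq:child}
\|\s^{F_a}_{J\setminus F_a}(\lambda(t))-\s_{J\setminus F_a}\|=O(\eps\|\s\|).
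\end{equation}
This implies (a).

For (b), let the two children have index sets $F_*$ and $F_*\cup\{j\}$, and slope vectors $\s'$ and $\s''$. Let $\lambda_*$ be the value of $\lambda$ at their common endpoint. By \eqref{eq:child}, $|s_j^{F_*}(\lambda_*)|\ge\sigma_\nu/2$. Apply \eqref{eq:jump}, and then \eqref{eq:flat} to both children:
\[
\sigma_\nu^2/8\le h^{F_*}(\lambda_*)-h^{F_*\cup\{j\}}(\lambda_*)=O(\|\s'\|_2^2+\|\s''\|_2^2).
\]
Using (a) and $\|\s\|_2\le\|\s_{J'}\|_2+\sqrt5\,\sigma_1$, we obtain $\sigma_\nu=O(\|\s_{J'}\|_2+\eps\eta^{-5}\sigma_\nu)$. For small $\eps$, the last term can be absorbed on the left.
\end{proof}

Let $\pi(X)$ be the least number of consecutive simple intervals into which $X$ can be cut. For $\s\ne\mathbf 0$, put $W(\s)=\|\s\|_2^2/\|\s\|_\infty^2$. This number is at most the number of entries of $\s$. Part (b) of the next lemma handles the case where many small jumps compensate a large one, and it makes $\eps_0$ independent of $n$.

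\begin{lemma}\label{lem:count}
Let $(X,F,J)$ be a cell with $|J|=k$. Then:
\begin{enumerate}[(a)]
\item $\pi(X)\le G_k-1$;
\item if the cell is flat and $\s\ne\mathbf 0$, then $\pi(X)\le36\cdot2^{k/2}/W(\s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eta=c/60$ in Lemma~\ref{lem:split}. We prove both statements together by induction on $k$. If the cell is not flat, then $\pi(X)=1$ by Lemma~\ref{lem:stiff}. If it is flat and $\s=\mathbf 0$, then $g\equiv0$ on $X$ by \eqref{eq:flat}, and again $\pi(X)=1$. This covers $k=0$. Assume from now on that the cell is flat and $\s\ne\mathbf 0$.

We use the following observation twice. Suppose that, after a subdivision, $W(\s_{J'})\ge W_0>0$ and $W(\s')\ge W_0$ for every flat child. Then
\begin{equation}\label{eq:wide}
\pi(X)\le(\nu+1)\cdot36\cdot2^{(k-\nu)/2}/W_0 .
\end{equation}
Indeed, each flat child contributes at most $36\cdot2^{(k-\nu)/2}/W_0$ by induction. Every other child contributes $1$, which is smaller because $W_0\le k-\nu$.

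\smallskip
\noindent\emph{Proof of (b).} Write $W=W(\s)$. Subdivide with $\nu$ equal to the number of $i$ such that $\sigma_i\ge\sigma_1/8$. If $\nu\ge W/2$, statement (a) for the children gives
\[
\pi(X)\le3(\nu+1)2^{(k-\nu)/2}\le6\nu(\nu+1)2^{-\nu/2}\cdot2^{k/2}/W\le36\cdot2^{k/2}/W .
\]
If $\nu<W/2$, then $\|\s_{J'}\|_2^2\ge\|\s\|_2^2/2$ and $\|\s_{J'}\|_\infty\le\sigma_1/8$. By Lemma~\ref{lem:split}(a), each flat child has $\|\s'\|_2\ge\|\s\|_2/2$ and $\|\s'\|_\infty\le\sigma_1/4$. Hence \eqref{eq:wide} holds with $W_0=4W$, and (b) follows from $(\nu+1)2^{-\nu/2}\le4$.

\smallskip
\noindent\emph{Proof of (a).} If $\sigma_6\ge\eta^5\sigma_1$, subdivide with $\nu=6$ to get $\pi(X)\le7(G_{k-6}-1)\le G_k-1$. Otherwise, there is a least $\nu\le5$ with $\sigma_{\nu+1}<\eta\sigma_\nu$. It satisfies $\sigma_\nu\ge\eta^4\sigma_1$, and we subdivide with this $\nu$.

\smallskip
\noindent\textbf{Case 1: no two consecutive children are flat.}
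At most $f=\lfloor\nu/2\rfloor+1\le2^{\lfloor\nu/2\rfloor}$ children are flat. Each contributes at most $G_{k-\nu}-1$, and every other child contributes $1$. Hence
\[
\pi(X)\le\nu+1+f\,(G_{k-\nu}-2).
\]
For even $\nu$, the right-hand side is $fG_{k-\nu}-1\le G_k-1$. For odd $\nu$, it is $fG_{k-\nu}\le G_{k-1}\le G_k-1$.

\smallskip
\noindent\textbf{Case 2: two consecutive children are flat.}
Now $\|\s_{J'}\|_2\ge c\sigma_\nu$ by Lemma~\ref{lem:split}(b), while $\|\s_{J'}\|_\infty<\eta\sigma_\nu$. Recall that $\|\s\|_2\le\|\s_{J'}\|_2+\sqrt5\,\sigma_1$ and $\sigma_1\le\eta^{-4}\sigma_\nu$. By Lemma~\ref{lem:split}(a), each flat child therefore has $\|\s'\|_2\ge c\sigma_\nu/2$ and $\|\s'\|_\infty\le2\eta\sigma_\nu$. So \eqref{eq:wide} holds with $W_0=c^2/(16\eta^2)=225$, and
\[
\pi(X)\le\tfrac{216}{225}\,2^{k/2}\le G_k-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
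By Lemma~\ref{lem:red}(c), it suffices to show that, for each $T$, the function $\lambda(t)$ takes at most $\gamma_u$ values at the points \eqref{eq:adm}.

Apply Lemma~\ref{lem:count}(a) to the cell $([0,1],T,U)$. Discard one-point intervals and make one more cut at $\frac12$. We obtain at most $G_u$ consecutive closed intervals. On each of them, either $g\equiv0$ and $\lambda$ is constant, or $g$ has at most one zero, which is a sign change if it is interior. The zeros of $g$ in each interval thus supply at most one value of $\lambda$. Adding $t=0$ and $t=1$ gives at most $G_u+2$ values. This settles $u=1$.

Suppose that there are exactly $G_u+2$ values. Then $g(0)>0>g(1)$, there are exactly $G_u$ intervals, and they supply distinct values. In particular, $g$ does not vanish at any endpoint of these intervals. It therefore changes sign exactly once in each of them. So $G_u$ is odd, which forces $u=1$. For $u\ne1$ there are thus at most $G_u+1$ values.
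\end{proof}

\section{Attaining the bounds}\label{sec:sharp}

\begin{theorem}[Both counts are sharp]\label{thm:sharp}
Let $m\in\{1,2\}$ and $\ell,u\ge0$. Let $\D$ be diagonal, with $m$ zero entries indexed by $C$, $\ell$ entries less than $-1$, and $u$ entries greater than $1$. Every neighborhood of $(\D,\I)$ contains a symmetric pair $(\A,\B)$ for which $C$ is an $\eps_0$-cluster and
\[
N(C)=2^\ell\quad\text{if }m=1,\qquad N(C)=2^\ell\gamma_u\quad\text{if }m=2 .
\]
If $(m,u)\ne(2,1)$, one can take $\B=\I$.
\end{theorem}

A positive diagonal congruence turns $(\D,\I)$ into $(\Sg,\B_0)$, where $\B_0=\diag(\beta_i)$, with $\beta_i=1$ on $C$ and $0<\beta_i<1$ elsewhere. We work near this pair. By Theorems~\ref{thm:SDS}, \ref{thm:one} and~\ref{thm:two}, it suffices to produce the stated number of distinct complementarity eigenvalues near $0$.

We need two lemmas for $m=2$. Let $k=\lfloor u/2\rfloor$. Name the coordinates in $U$ as $y_1^\pm,\dots,y_k^\pm$, with one more coordinate $y_0$ if $u$ is odd. Write $\xi=(x_1,x_2,y_1^\pm,\dots,y_k^\pm)$. For $0<\theta<1$, define the linear forms
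\[
\rho_0=x_2-x_1,\qquad\rho_i=x_1+x_2-2\theta^{-i}(y_i^++y_i^-)\quad(1\le i\le k)
\]
and the quadratic form
\[
Q(\xi)=\sum_{i=1}^k\Bigl[(y_i^+-y_i^--\theta^i\rho_{i-1})^2+2y_i^+y_i^-\Bigr].
\]
Let $\Lambda(r)=1-2|r|$ be the tent map of $[-1,1]$, and let $\Lambda^k$ be its $k$-th iterate.

\begin{lemma}\label{lem:fold}
As $\theta\to0$, the form $Q$ tends to $\sum_{i=1}^k[(y_i^+)^2+(y_i^-)^2]$. It is nonnegative for $\xi\ge\mathbf 0$. For each $t\in[0,1]$, it has exactly one zero $\bar\xi(t)\ge\mathbf 0$ with $(x_1,x_2)=(1-t,t)$. This zero is continuous in $t$, its $y$-coordinates are at most $\theta$, and $\rho_k(\bar\xi(t))=\Lambda^k(2t-1)$.
\end{lemma}

\begin{proof}
The coefficients of $\theta^i\rho_{i-1}$ have modulus at most $2\theta$, which gives the limit. All terms of $Q$ are nonnegative on the orthant. They vanish exactly when $y_i^\pm=\theta^i(\pm\rho_{i-1})_+$ for all $i$. This determines $\bar\xi(t)$ recursively and gives $\rho_i=\Lambda(\rho_{i-1})$.
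\end{proof}

Let $\psi$ be continuous on $[0,1]$. Call a nondegenerate closed interval $V\subset[0,1]$ a \emph{window} for $\psi$ in either of the following cases:
\begin{itemize}
\item $\min_V\psi$ is smaller than $\psi$ at each endpoint of $V$ other than $0$ and $1$;
\item $\max_V\psi$ is larger than $\psi$ at both endpoints of $V$.
\end{itemize}
The chosen minimum or maximum is the \emph{value} of the window. Windows persist, and their values vary continuously, under small uniform perturbations of $\psi$.

\begin{lemma}\label{lem:real}
Let $\theta$ be small, and let $\B$ equal $\B_0$ except possibly for a small entry $b_{12}=b_{21}$. Let $q(\xi)$ be a quadratic form and $p(\xi)$ a linear form, with $p=0$ if $u$ is even. Put
\[
f(t)=q(\bar\xi(t))-p(\bar\xi(t))_+^2,\qquad d(t)=\bar\xi(t)^\top\B\,\bar\xi(t),
\]
where $\bar\xi$ is extended by zeros. If $f/d$ has $\gamma$ windows with distinct values, then there are symmetric matrices $\A$ such that $(\A,\B)$ has at least $2^\ell\gamma$ complementarity eigenvalues near $0$. These matrices can be taken arbitrarily close to the matrix of the form $Q(\xi)+y_0^2-\sum_{i\in L}x_i^2$, with $y_0$ omitted for even $u$.
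\end{lemma}

\begin{proof}
Put $\alpha_i=2^i\alpha$ for $i\in L$, and $\alpha_T=\sum_{i\in T}\alpha_i$. For small $\alpha>0$, the functions $\psi_T=(f+\alpha_T)/d$ keep the given windows. The value of each window is strictly increasing in $\alpha_T$, and the $\alpha_T$ are distinct. Hence all $2^\ell\gamma$ values are distinct when $\alpha$ is small. Fix such an $\alpha$. For $\delta>0$, define $\A$ by
\begin{align*}
\x^\top\A\x={}&Q(\xi)+\delta q(\xi)+\bigl[y_0^2-2\sqrt\delta\,y_0\,p(\xi)\bigr]\\
&+\sum_{i\in L}\bigl[-x_i^2+2\sqrt{\delta\alpha_i}\,x_i(x_1+x_2)\bigr],
\end{align*}
omitting all terms in $y_0$ for even $u$. For small $\delta$, the pair satisfies \eqref{eq:normal} with $\eps=\eps_0$.

Fix $T$ and $\z=(1-t,t)$. The solution of \eqref{eq:relax} has
\[
x_i=\frac{\sqrt{\delta\alpha_i}}{1+\lambda\beta_i}>0\quad(i\in T),\qquad w_i=\sqrt{\delta\alpha_i}>0\quad(i\in L\setminus T).
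\]
So every point \eqref{eq:adm} gives a solution of \eqref{eq:EiCP}. By \eqref{eq:lam}, the value of any window for $t\mapsto\lambda_T(1-t,t)$ is therefore a complementarity eigenvalue. It remains to show that $\lambda_T/\delta\to\psi_T$ uniformly as $\delta\to0$.

Since $\M_{UU}$ is positive definite, the conditions on $U$ in \eqref{eq:relax} say that $\x_U$ minimizes $\x^\top\M\x$ over the orthant. Let $\beta_0$ be the diagonal entry of $\B$ at $y_0$. Eliminating $y_0$ and $\x_T$ gives
\[
\frac{\Phi_T(\z,\delta\mu)}{\delta}=\min_{y_1^\pm,\dots,y_k^\pm\ge0}\Bigl\{\frac{Q}{\delta}+q-\mu\,\xi^\top\B\xi-\frac{p_+^2}{1-\delta\mu\beta_0}\Bigr\}+\sum_{i\in T}\frac{\alpha_i}{1+\delta\mu\beta_i}.
\]
Let $\mu$ range over a bounded set. The minimizers are bounded by Lemma~\ref{lem:red}(a). Comparison with $\bar\xi(t)$ then shows that $Q$ tends to $0$ at the minimizers. By compactness and Lemma~\ref{lem:fold}, they converge uniformly to $\bar\xi(t)$. Use $Q\ge0$ for a lower bound, and the point $\bar\xi(t)$ for an upper bound. This shows that the displayed expression converges uniformly to $f(t)+\alpha_T-\mu d(t)$. As $d\ge\frac13$ and $\Phi_T$ is decreasing in $\lambda$, the claim follows.
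\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Case 1: $m=1$.}
Let $C=\{1\}$ and $\B=\B_0$. Obtain $\A$ from $\Sg$ by setting $a_{1i}=a_{i1}=\sqrt{2^i\delta}$ for $i\in L$. For each $T\subset L$, the equation $\lambda=\delta\sum_{i\in T}2^i/(1+\lambda\beta_i)$ has a unique nonnegative solution. It is a complementarity eigenvalue, with $x_1=1$, $x_i=a_{1i}/(1+\lambda\beta_i)$ on $T$, and $x_i=0$ elsewhere. Since $\lambda/\delta\to\sum_{i\in T}2^i$, these $2^\ell$ numbers are distinct for small $\delta$.

\smallskip
\noindent\textbf{Case 2: $m=2$ and $u\ne1$.}
Take $\B=\B_0$. Call the $2^k+1$ points $i/2^k$ \emph{nodes}. The function $r(t)=\Lambda^k(2t-1)$ maps each interval between consecutive nodes affinely onto $[-1,1]$. As $\theta\to0$, the function $d$ converges uniformly to $d_0(t)=(1-t)^2+t^2$.

If $u=2k$, take $q=(x_1+x_2)^2-\rho_k^2$. Then $f=1-r^2$ vanishes at the nodes and is positive elsewhere. So $f/d_0$ has one window between any two consecutive nodes and one around each node. Their number is $2^{k+1}+1=\gamma_u$.

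If $u=2k+1$ with $k\ge1$, take $q=\rho_k^2-(x_1+x_2)\rho_k$ and $p=-\sqrt2\,\rho_k$. Then $f=r|r|-r$. This vanishes for $r\in\{-1,0,1\}$, is positive for $-1<r<0$, and is negative for $0<r<1$. So $f/d_0$ has two windows between any two consecutive nodes. The nodes with $r=-1$, which include $t=0$ and $t=1$, are strict local minima. The other nodes are strict local maxima. This gives $3\cdot2^k+1=\gamma_u$ windows.

In both situations, choose the windows pairwise disjoint. For small $\theta$, they are also windows for $f/d$. Moreover, the ranges of $t^2/d$ on them are pairwise disjoint, because $t^2/d_0$ is strictly increasing. Now replace $q$ by $q+\omega x_2^2$, which adds $\omega t^2/d$ to $f/d$. The difference between the values of any two windows is a strictly monotone function of $\omega$. Hence the values are distinct for all small $\omega$ with finitely many exceptions, and Lemma~\ref{lem:real} applies. By Lemma~\ref{lem:fold}, the resulting $\A$ can be taken as close to $\Sg$ as we wish.

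\smallskip
\noindent\textbf{Case 3: $m=2$ and $u=1$.}
Here $k=0$. For small $a>0$, take $b_{12}=-2a$, $q=(x_2-ax_1)^2$ and $p=ax_1-2x_2$. In terms of $\zeta=t/(1-t)$,
\[
\frac fd=\frac{(\zeta-a)^2-(a-2\zeta)_+^2}{1-4a\zeta+\zeta^2}.
\]
This function vanishes at $\zeta=0$ and $\zeta=a$, is positive elsewhere, and is less than $1$ on $[0,a]$. It tends to $1$ from above as $t\to1$. It therefore has five windows, whose values are, in order, $0$, a number in $(0,1)$, $0$, a number greater than $1$, and $1$. Adding $\omega x_2^2$ to $q$ with small $\omega>0$ keeps the first value at $0$ and makes the third positive. Lemma~\ref{lem:real} applies with $\gamma=5$.
\end{proof}

\section{Comparison with long intervals and nonsymmetric matrices}\label{sec:comp}

We give two families with $\B=\I$ and $\ell=0$ in which the count is of order $2^u$. The first shows that separation of the intervals is not enough for Theorem~\ref{thm:one}. The second shows that Theorem~\ref{thm:two} needs symmetry.

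\begin{proposition}[A family with long intervals]
Let $u\ge1$ and $\eps>0$. There is a symmetric $\A$ of order $u+1$ with $\mathcal I_1\subset[-\eps,0]$ and $\mathcal I_j\subset[1,\infty)$ for $j>1$, such that $\mathcal I_1$ contains at least $2^u-1$ complementarity eigenvalues of $(\A,\I)$.
\end{proposition}

\begin{proof}
For small $\alpha>0$, let
\[
\A=\begin{pmatrix}0&-\alpha\e^\top\\-\alpha\e&4\e\e^\top-2\I\end{pmatrix}.
\]
Then $\mathcal I_1=[-u\alpha,0]$, and the other intervals begin at $2-\alpha$. Take $H\subset\{2,\dots,u+1\}$ with $|H|=k\ge1$. Let $\lambda$ be the negative root of $\lambda(4k-2-\lambda)=-k\alpha^2$, and put $y=\alpha/(4k-2-\lambda)>0$. The vector with $x_1=1$, $x_j=y$ on $H$, and zeros elsewhere solves \eqref{eq:EiCP}. Off its support, $w_j=(2+\lambda)y>0$.

The number $\lambda$ is a simple eigenvalue of the principal submatrix on $\{1\}\cup H$. This solution therefore persists analytically when the entries $a_{jj}$, $j>1$, are perturbed. The derivative $\partial\lambda/\partial a_{jj}=x_j^2/\|\x\|_2^2$ is nonzero exactly for $j\in H$. So the $2^u-1$ analytic functions are pairwise different, and a generic small perturbation gives distinct values.
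\end{proof}

\begin{proposition}[A nonsymmetric family]
Every neighborhood of the matrix $\diag(0,0,2,\dots,2)$ of order $u+2$ contains a real matrix $\A$ such that $(\A,\I)$ has at least $2^u$ complementarity eigenvalues in $(-1,1)$.
\end{proposition}

\begin{proof}
Use coordinates $(x_1,x_2,y_1,\dots,y_u)$, and redefine $\rho_0=x_2-x_1$ and $\rho_i=x_1+x_2+2\rho_{i-1}-4\theta^{-i}y_i$. Let
\[
\A\x=\bigl(\delta^2(x_1+x_2),\ \delta\rho_u,\ 2y_1-2\theta\rho_0,\ \dots,\ 2y_u-2\theta^u\rho_{u-1}\bigr)^\top .
\]
This matrix lies in the given neighborhood if first $\theta$ and then $\delta$ are small. For $0<t<1$, set $(x_1,x_2)=(1-t,t)$ and $\lambda=\delta^2/(1-t)$. When $\lambda<2$, set recursively $y_i=2\theta^i(\rho_{i-1})_+/(2-\lambda)$. All the conditions \eqref{eq:EiCP} then hold, provided that $\rho_u-\delta t/(1-t)=0$.

As $\delta\to0$, the left-hand side of this equation converges to $\Lambda^u(2t-1)$, uniformly on compact subsets of $(0,1)$. The limit changes sign $2^u$ times. For small $\delta$, there are thus at least $2^u$ solutions $t$ in a fixed compact set, and they give distinct small values of $\lambda$.
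\end{proof}

\section{Discussion}\label{sec:disc}

A cluster with $\ell=0$ always contains a complementarity eigenvalue. Indeed, the minimum of $\x^\top\A\x/\x^\top\B\x$ over the orthant is a complementarity eigenvalue \cite{QJH}, and it is at most $\min_ia_{ii}$. A cluster with $\ell\ge1$ can contain none. If $\B=\I$ and all off-diagonal entries of $\A$ are negative, every solution $\x$ of \eqref{eq:EiCP} is positive. By the Perron--Frobenius theorem, the only complementarity eigenvalue is then the least eigenvalue of $\A$, which is at most $-1$.

For clusters of $m\ge3$ intervals we have not determined the maximum. Theorem~\ref{thm:sharp} gives the lower bound $2^{\ell+m-2}\gamma_u$: move $m-2$ of the zero diagonal entries slightly to the left, and apply the theorem, after rescaling, to the remaining two. Thus the maximum grows exponentially with $u$ for every $m\ge2$. We do not know whether the growth rate is $\sqrt2$ for every fixed $m\ge3$. The reduced problem then has $m-1$ parameters, and the monotonicity argument of Lemma~\ref{lem:split} no longer applies. We have also not computed a numerical value for $\eps_0$.

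\section{Conclusions}\label{sec:conc}

We obtained a counterpart of Gershgorin's counting theorem for the localization set $K_1$. In every dimension, the largest number of complementarity eigenvalues in a narrow cluster is $2^\ell$ for one interval and $2^\ell\gamma_u$ for two, where $\gamma_u$ is of order $2^{u/2}$. These maxima depend only on the position of the cluster among the other intervals, and they are attained arbitrarily close to diagonal pairs.

\end{document}
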